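# Nuclear Norm Recovery of Random Low-rank Matrices under Arbitrarily Correlated PMU Outages

Claude

*Autonomous unpublished manuscript*

***Abstract*—Nuclear norm minimization is a standard way to fill in missing phasor measurement unit (PMU) data, but little is known about when it is exact under strongly correlated erasures. This paper considers $m$ PMUs with $k$ channels each. The channels of a PMU are lost together, and the outage pattern is otherwise arbitrary. The data form a real rank-$r$ matrix with $n\ge mk$ sampling instants and uniformly random singular vectors, independent of the outages. We attach to each pattern a capacity $\kappa\le 2k$, computed by a second-order cone program. Recovery is exact with high probability if $r+\log n\le c\kappa$, provided that $n\ge m^{5/2}k$ or that every set of received PMUs that occurs does so at $C(r+\log n)$ or more instants. Without this proviso, we prove recovery for ranks up to about $\sqrt\kappa$. Conversely, if $C\kappa\log^4m\le r\le k$, recovery fails with a probability that tends to one as $r$ grows. We also show that an $n\times n$ matrix from the same model, observed on a band, has a sharp threshold at half-width $\sqrt{2nr}$ when $1\ll r\ll n$.**

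***Index Terms*—correlated erasures, low rank, matrix completion, nuclear norm, optimal transport, phasor measurement unit.**

## I. Introduction

Phasor measurement units send synchronized measurements to an operator over links that sometimes fail. Gao et al. [11] observed that these measurements form an approximately low-rank matrix, and they proposed to restore lost data by matrix completion.

The best understood completion method is nuclear norm minimization. Candès and Recht [5] proved that it is exact under independent erasures. It is now known that $O(\mu nr\log n)$ random entries suffice for a $\mu$-incoherent $n\times n$ matrix of rank $r$ [21].

PMU erasures are not independent, because a failed link removes many channels for many instants. Gao et al. identified completion under correlated erasures as an open problem. They analyzed information cascading matrix completion (ICMC) [15] in two stochastic models, but gave no guarantee for the convex program. In their experiments, stronger channel correlation helped ICMC and hurt the nuclear norm solver.

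Work on deterministic patterns does not explain this behavior. Bhojanapalli and Jain [4] prove exact recovery on regular patterns whose second singular value is a small fraction of the first. Patterns with long outages can be far from this condition. Foucart et al. [10] and Chatterjee [8] study approximate recovery. The conditions in [18] decide whether a low-rank completion is unique, but not whether the convex program finds it. Capponi and Stojnic [6] give precise results for a single missing block. Nonuniform sampling is also known to mislead the unweighted nuclear norm [19]. We know of no necessary and sufficient conditions that nearly match for each individual outage pattern.

This paper makes three contributions.

1. For every matrix and pattern, we place exact recovery between two conditions on transporting the energy of the left singular vectors to that of the right singular vectors.
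2. For random singular vectors and outages of whole PMUs, we show that one computable number determines the recoverable rank up to logarithmic terms. This holds for ranks up to the number of channels per PMU, when the record is long or the reception sets recur. In the remaining cases we determine the rank up to a square.
3. For banded patterns, we find the sharp threshold and, at fixed rank, the limiting probability of recovery. The convex program needs order $n^{3/2}r^{1/2}$ entries there, while ICMC needs order $nr$.

Section II gives the deterministic conditions. Section III defines the capacity and proves the recovery and failure theorems. Section IV treats banded patterns, Section V gives examples, and Section VI discusses what remains open.

## II. Low-rank Matrix Completion and Transport

### A. The convex program

Let $M=U\Sigma V^T\in\mathbb R^{n_1\times n_2}$ be a compact singular value decomposition of rank $r$. Rows of $M$ are sampling instants and columns are channels. Write $u_t,v_i\in\mathbb R^r$ for the rows of $U$ and $V$. Given the set $\Omega$ of received entries, the program is

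$$\min_X\|X\|_*\quad\text{s.t.}\quad X_{ti}=M_{ti}\ \text{ for all }(t,i)\in\Omega. \tag{1}$$

We call $M$ *optimal* if it is a minimizer of (1), and *recovered* if it is the only one. Both properties persist when $\Omega$ grows.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $A^+$ is the pseudoinverse. The letters $c,C$ denote positive absolute constants that may change between lines.

### B. Deterministic recovery conditions

Partition the columns into groups $J$. Row groups may overlap: they are weight vectors $\omega^g\in[0,1]^{n_1}$ with $\sum_g\omega^g=\mathbf 1$. Define

$$A_g=\sum_t\omega^g_tu_tu_t^T,\qquad B_J=\sum_{i\in J}v_iv_i^T .$$

A *plan* is a family of $r\times r$ matrices $\Pi_{gJ}\succeq0$ such that

$$\sum_J\Pi_{gJ}=A_g,\qquad \sum_g\Pi_{gJ}=B_J,$$

and $\Pi_{gJ}=0$ unless $\operatorname{supp}(\omega^g)\times J\subseteq\Omega$. The plan is *connected* if the equations $\Pi_{gJ}(f_g-f_J)=0$, for vectors $f_g,f_J\in\mathbb R^r$, force all the $f_J$ to be equal.

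**Theorem 1.** *Let $M$ and $\Omega$ be arbitrary.*

*(a) Let $P_t,Q_i$ be orthogonal projections on $\mathbb R^r$ with $Q_i\preceq P_t$ for all $(t,i)\in\Omega$. If $M$ is optimal, then*

$$\sum_i\|Q_iv_i\|^2\le\sum_t\|P_tu_t\|^2. \tag{2}$$

*(b) If a plan exists, then $M$ is optimal. If the plan is connected and every $B_J$ is invertible, then $M$ is recovered.*

*Proof:* (a) Optimality gives a subgradient $Y$ of the nuclear norm at $M$ that is supported on $\Omega$. Thus $\|Y\|\le1$ and $Y^TU=V$. Let $\tilde U,\tilde V$ have rows $P_tu_t$ and $Q_iv_i$. Since $P_tQ_i=Q_i$ on $\Omega$,

$$\|\tilde V\|_F^2=\sum_{t,i}Y_{ti}\,u_t^TQ_iv_i=\sum_{t,i}Y_{ti}(P_tu_t)^T(Q_iv_i)\le\|\tilde U\|_F\|\tilde V\|_F .$$

(b) For $i\in J$ set $Y_{ti}=\sum_g\omega_t^g\,u_t^TA_g^+\Pi_{gJ}B_J^+v_i$. Then $Y$ is supported on $\Omega$. The range of $\Pi_{gJ}$ lies in the ranges of both $A_g$ and $B_J$, so $YV=U$.

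Given vectors $x,y$, let $f_g=A_g^+\sum_t\omega^g_tx_tu_t$ and $f_J=B_J^+\sum_{i\in J}y_iv_i$. Expanding the squares gives

$$\begin{aligned}\|x\|^2+\|y\|^2-2x^TYy={}&\sum_{g,t}\omega_t^g(x_t-u_t^Tf_g)^2+\sum_J\sum_{i\in J}(y_i-v_i^Tf_J)^2\\&+\sum_{g,J}(f_g-f_J)^T\Pi_{gJ}(f_g-f_J).\end{aligned}\tag{3}$$

Hence $\|Y\|\le1$. Every feasible $X$ therefore satisfies $\|X\|_*\ge\langle Y,X\rangle=\langle Y,M\rangle=\|M\|_*$.

If $X$ is a minimizer, then (3) vanishes at each singular pair $(x,y)$ of $X$ with nonzero singular value. For a connected plan this puts $y$ in the range of $V$, so $X-M=ZV^T$ for some $Z$. It also gives $x=Yy\in\operatorname{range}U$, so row $t$ of $Z$ vanishes when $u_t=0$. Every other row is received on a whole group $J$. Since $B_J$ is invertible, that row of $Z$ vanishes too. ∎

For $r=1$, take singleton groups. By the max-flow min-cut theorem, (2) then implies that a plan exists. So a rank-one matrix is optimal exactly when the masses $u_t^2$ can be shipped to the masses $v_i^2$ along received entries.

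The rank-one criterion is closely related to Hopenwasser's interpolation theorem [12]. Matching second moments to obtain a semidefinite certificate on a complete bipartite graph appears in [9]. Matrix-valued transport has been studied for other purposes, for example in [17].

## III. Matrix Completion with Arbitrarily Correlated Outages

From now on, $U$ and $V$ are independent and uniformly distributed among matrices with $r$ orthonormal columns. The singular values are arbitrary. This is the random orthogonal model of [5].

In this section there are $m\ge2$ PMUs with $k$ channels each, so $n_2=mk$. We assume $n:=n_1\ge n_2$. A fixed, arbitrary set $\mathcal R\subseteq[n]\times[m]$ lists the pairs $(t,j)$ for which PMU $j$ is received at instant $t$. A random pattern independent of $M$ is handled by conditioning. The column groups are the PMUs.

Let $\sigma$ be the largest nonnegative number for which there are $w_{tj}\in\mathbb R$ and $\phi_{tj}\in\mathbb R^m$, vanishing outside $\mathcal R$, with

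$$\begin{gathered}\sum_jw_{tj}=\frac1n,\qquad\sum_tw_{tj}=\frac1m,\qquad\|\phi_{tj}\|\le w_{tj},\\ \sum_j\phi_{tj}=0,\qquad\sum_t\phi_{tj}=\frac\sigma m\Big(e_j-\frac{\mathbf 1}m\Big).\end{gathered}\tag{4}$$

Set $\sigma=0$ if (4) is infeasible. The *capacity* of the pattern is

$$\kappa=k\sigma^2 .$$

This is a second-order cone program with the following meaning. Each instant supplies $1/n$ units, and PMU $j$ demands $(1+\sigma d_j)/m$ units, where $d\perp\mathbf 1$ and $\|d\|\le1$. The shipments $w_{tj}+\phi_{tj}^Td$ are nonnegative and meet every such demand. They form an affinely adjustable policy in the sense of [3].

The constraints give $\sigma\sqrt{1-1/m}\le1$, so $\kappa\le2k$. If $\sigma>0$, the pairs with $\phi_{tj}\ne0$ connect all the PMUs. Indeed, summing (4) over a component with PMU set $S$ gives $\mathbf 1_S=|S|\mathbf 1/m$.

We use the Poincaré inequality for the orthogonal group [14, Ch. 5]. If $O$ is a uniform $N\times r$ orthonormal frame with $r<N$, and $f$ is locally Lipschitz, then

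$$\operatorname{Var}f(O)\le \frac CN\,\mathbb E\|\nabla f(O)\|_F^2. \tag{5}$$

**Lemma 1.** *Let $O$ be a uniform $N\times r$ orthonormal frame with $N\ge2$, and let $D$ be diagonal.*

*(a) For $x\ge0$, with probability at least $1-2e^{-x}$,*

$$\Big\|O^TDO-\frac{\operatorname{tr}D}NI\Big\|\le\frac CN\Big(\|D\|_F\sqrt{r+x}+\|D\|(r+x)\Big).$$

*(b) If $\operatorname{tr}D=0$ and $r\|D\|^2\le\|D\|_F^2$, then $\mathbb E\|O^TDO\|_*\ge c\,r^{3/2}\|D\|_F/N$.*

*Proof:* Centering $D$ does not increase $\|D\|_F$ and at most doubles $\|D\|$, so assume $\operatorname{tr}D=0$. Let $F=O^TDO$.

(a) For a unit vector $z$, $Oz$ has the law of $\theta=\xi/\|\xi\|$ with $\xi$ standard Gaussian. We have $\mathbb E[\xi^TD\xi\mid\theta]=N\theta^TD\theta$. So the moment generating function of $Nz^TFz$ is at most that of $\xi^TD\xi$. Bernstein's bound and a $1/4$-net of size $9^r$ prove the claim [20].

(b) The diagonal entries of $F$ have second moment $2\|D\|_F^2/(N(N+2))$. The other entries have second moment $\|D\|_F^2/((N-1)(N+2))$. Hence $\mathbb E\operatorname{tr}F^2\ge r^2\|D\|_F^2/(2N^2)$. By (a), $\mathbb E\operatorname{tr}F^4\le Cr^3\|D\|_F^4/N^4$. Now apply Hölder's inequality,

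$$\mathbb E\operatorname{tr}F^2\le(\mathbb E\|F\|_*)^{2/3}(\mathbb E\operatorname{tr}F^4)^{1/3}.\qquad ∎$$

### A. Recovery below the capacity

The *reception set* of instant $t$ is $\{j:(t,j)\in\mathcal R\}$.

**Theorem 2.** *For each $\gamma>0$ there is a constant $C(\gamma)$ with the following property. Suppose that*

$$\kappa\ge C(\gamma)(r+\log n)$$

*and that at least one of these conditions holds:*

*(i) $n_1\ge m^{3/2}n_2$;*

*(ii) every reception set that occurs does so at $C(\gamma)(r+\log n)$ or more instants.*

*Then $M$ is recovered with probability at least $1-n^{-\gamma}$.*

*Proof:* Let $x=(\gamma+6)\log n$ and $\ell=C_0(r+x)$, with $C_0$ a large constant. For a row group $g$ put $\mu_g=n^{-1}\sum_t\omega^g_t$. Discard groups with $\mu_g=0$, and call a group *light* if $n\mu_g<\ell$.

We first construct a *grouped solution*. This is a solution $(w_{gj},\phi_{gj})$ of (4) with groups in place of instants, $\mu_g$ in place of $1/n$, and a value $\sigma_0\ge\sigma/4$. It may use $(g,j)$ only if PMU $j$ is received throughout $\operatorname{supp}\omega^g$. It must have $\phi_{gj}=0$ on light groups.

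Under (ii), group the instants by reception set and add up the variables of (4) within each group. No group is light.

Under (i), first project every $\phi_{tj}$ onto $\mathbf 1^\perp$, which preserves (4). For each ordered pair $g=(j,l)$ define

$$\omega_t^g=n^2w_{tj}w_{tl},\qquad\psi_{jl}=n\sum_tw_{tl}\phi_{tj}.$$

Then

$$\|\psi_{jl}\|\le\mu_g,\qquad \sum_j\psi_{jl}=0,\qquad \sum_l\psi_{jl}=\frac\sigma m\Big(e_j-\frac{\mathbf 1}m\Big).$$

Group $g$ assigns $(\mu_g/2,\psi_{jl}/2)$ to PMU $j$ and $(\mu_g/2,-\psi_{jl}/2)$ to PMU $l$, the two being added when $j=l$. This solves the grouped system with value $\sigma/2$.

Now set $\phi_{gj}=0$ on light groups. Write $\Gamma=I-\mathbf 1\mathbf 1^T/m$. The matrix with rows $\sum_g\phi_{gj}^T$ becomes $\frac\sigma{2m}(\Gamma-E)$, where $E=\Gamma E\Gamma$. Each row has changed by at most $m\ell/n$ in norm. Using $\ell\le\kappa/8$ and $n\ge m^{5/2}k$,

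$$\|E\|\le\frac{2m^{5/2}\ell}{\sigma n}\le\frac\sigma4\le\frac12 .$$

Multiply each $\phi_{gj}^T$ on the right by the contraction $\frac12(I-E)^{-1}$. Since $\Gamma-E=\Gamma(I-E)$, the result is a grouped solution with $\sigma_0=\sigma/4$.

Next we build a plan. Let $\tilde B_j=\sum_g(w_{gj}/\mu_g)A_g$ and

$$\Pi_{gj}=\frac{w_{gj}}{\mu_g}A_g+\frac m{\sigma_0}\sum_l\phi_{gj}(l)\,(B_l-\tilde B_l). \tag{6}$$

Because $\sum_lB_l=\sum_l\tilde B_l=I$, the marginals of (6) are $A_g$ and $B_j$. If $\phi_{gj}=0$, then clearly $\Pi_{gj}\succeq0$.

Suppose $\phi_{gj}\neq0$, and let $a=\phi_{gj}/w_{gj}$, so that $\|a\|\le1$. The group is not light, so Lemma 1(a) with $D=\operatorname{diag}(\omega^g)$ gives $A_g\succeq\frac34\mu_gI$.

Write $m\sum_la_lB_l=V^TDV$. Then $\|D\|\le m$ and $\|D\|_F^2\le mn_2$. Also $\tilde B_l=\sum_t\pi_{tl}u_tu_t^T$, where each $(\pi_{tl})_l$ is a probability vector and $\sum_t\pi_{tl}=n/m$. Therefore $m\sum_la_l\tilde B_l=U^TD'U$, with $\|D'\|\le m$ and $\|D'\|_F^2\le mn_1$. Both random matrices have mean $(\sum_la_l)I$. Lemma 1(a) gives

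$$\Big\|m\sum_la_l(B_l-\tilde B_l)\Big\|\le C\sqrt{\frac{r+x}k}\le\frac{\sigma_0}4 .$$

Hence $\Pi_{gj}\succeq\frac12w_{gj}I$.

We have used Lemma 1(a) at most $5n^2$ times, so all these bounds hold with probability at least $1-n^{-\gamma}$. The pairs with $\phi_{gj}\ne0$ connect all PMUs, so the plan is connected. Each $B_j$ is almost surely invertible because $k\ge r$. Theorem 1(b) finishes the proof. ∎

Condition (i) places no restriction on the outages. Condition (ii) allows square matrices and describes outages that persist or recur. With neither condition, we have a weaker bound.

**Theorem 3.** *For every pattern with $\kappa>0$, $M$ is recovered with probability at least $1-C\eta$, where*

$$\eta=(r+\log n)\sqrt{\frac{\log n}{\kappa}} .$$

*Proof:* We may assume that $\eta$ is small, so $k\ge r+\log n$. Let $\mathcal S$ be the space of $m$-tuples $\Lambda$ of symmetric $r\times r$ matrices with $\sum_j\Lambda_j=0$. We show that, with the stated probability, every nonzero $\Lambda\in\mathcal S$ satisfies

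$$\sum_j\langle\Lambda_j,B_j\rangle<\sum_t\max_{j:(t,j)\in\mathcal R}u_t^T\Lambda_ju_t. \tag{7}$$

For each $t$, draw $j_t$ and $j_t'$ independently from the law $(nw_{tj})_j$. Since the support of $w$ connects the PMUs,

$$N(\Lambda)=\frac1n\sum_t\mathbb E\|\Lambda_{j_t}-\Lambda_{j'_t}\|_F$$

is a norm on $\mathcal S$. Let $\mathcal A=\{\phi_{tj}/w_{tj}:w_{tj}>0\}$. This is a set of at most $n^2$ vectors in the unit ball. For any matrices $Q_1,\dots,Q_m$, (4) gives

$$\begin{aligned}\frac\sigma m\sum_j\langle\Lambda_j,Q_j\rangle&=\sum_{t,j}\Big\langle\Lambda_j-\mathbb E\Lambda_{j_t},\sum_l\phi_{tj}(l)Q_l\Big\rangle\\&\le N(\Lambda)\max_{a\in\mathcal A}\Big\|\sum_la_lQ_l\Big\|_F.\end{aligned} \tag{8}$$

Take $Q_j=B_j-I/m$. By Lemma 1(a), the left side of (7) is at most $\epsilon_1N(\Lambda)$ for all $\Lambda$, where

$$\mathbb E\epsilon_1\le C\sqrt{r(r+\log n)/\kappa}\le C\eta .$$

For the right side, write $u_t=Tx_t/\sqrt n$. Here the $x_t$ are independent standard Gaussian vectors and $T=(n^{-1}\sum_tx_tx_t^T)^{-1/2}$. The right side of (7) is at least $R(T\Lambda T)$, where

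$$R(\Lambda)=\frac1n\sum_t\max\big(x_t^T\Lambda_{j_t}x_t,\ x_t^T\Lambda_{j_t'}x_t\big).$$

Use $\max(a,b)=(a+b+|a-b|)/2$. The linear terms have total mean $m^{-1}\sum_j\operatorname{tr}\Lambda_j=0$. Moment equivalence for Gaussian quadratic forms gives $\mathbb E|x_t^TQx_t|\ge c\|Q\|_F$ for symmetric $Q$. Thus $\mathbb ER(\Lambda)\ge c_0N(\Lambda)$.

Let $\epsilon_2=\sup_{N(\Lambda)\le1}|R(\Lambda)-\mathbb ER(\Lambda)|$, and let $\zeta_t$ be independent random signs. Symmetrization and the contraction principle [13], followed by (8), give

$$\mathbb E\epsilon_2\le\frac6n\,\mathbb E\sup_{N(\Lambda)\le1}\Big|\sum_t\zeta_tx_t^T\Lambda_{j_t}x_t\Big|\le\frac{6m}{\sigma n}\,\mathbb E\max_{a\in\mathcal A}\Big\|\sum_t\zeta_ta_{j_t}x_tx_t^T\Big\|_F .$$

Random sign sums in Hilbert space are sub-Gaussian. So the last expectation is at most

$$C\sqrt{\log n}\;\mathbb E\max_t\|x_t\|^2\;\mathbb E\max_{a\in\mathcal A}\Big(\sum_ta_{j_t}^2\Big)^{1/2}.$$

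The middle factor is at most $C(r+\log n)$. The terms $a_{j_t}^2\in[0,1]$ are independent and have total mean at most $n/m$. Since $n/m\ge k\ge\log n$, the Chernoff bound shows that the last factor is at most $C\sqrt{n/m}$. Hence $\mathbb E\epsilon_2\le C\eta$.

Also $\mathbb E\|T^{-2}-I\|_F\le Cr/\sqrt n\le C\eta$. By Markov's inequality, with probability at least $1-C\eta$ we have $\epsilon_1,\epsilon_2\le c_0/8$ and $T^2\succeq I/2$. Then $R(T\Lambda T)\ge\frac7{16}c_0N(\Lambda)$, which proves (7).

Now let $\mathcal K$ be the polytope of tuples $(\sum_t\alpha_{tj}u_tu_t^T)_j$, where each $(\alpha_{tj})_j$ is a probability vector on the reception set of $t$. Its support function is the right side of (7). So $(B_j)_j$ is an interior point of $\mathcal K$ within the affine space of symmetric tuples summing to $I$. It is therefore attained with $\alpha_{tj}>0$ throughout $\mathcal R$. This gives a plan $\Pi_{tj}=\alpha_{tj}u_tu_t^T$ with singleton row groups.

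To check connectedness, suppose $\Pi_{tj}(f_t-f_j)=0$ for all $t,j$. Subtracting a common vector, assume that $f_j=0$ for one PMU. For each $t$, $u_t^Tf_j$ is constant on the reception set. So the linear functional given by $(f_jf_j^T)_j$ is constant on $\mathcal K$. Since $\mathcal K$ has an interior point, all $f_jf_j^T$ are equal, and hence zero. Theorem 1(b) applies. ∎

### B. Failure above the capacity

**Theorem 4.** *Let the pattern be arbitrary and let $s=\min(r,k)$. If*

$$s\ge C\kappa\log^4m,$$

*then $M$ is optimal with probability at most $1/(1+cs)$.*

The proof finds many separated clusters of PMUs in the dual of (4). It then applies (2) with a different unfavorable subspace on each cluster. The clusters come from the following lemma, which uses the ball-growing method of [2].

**Lemma 2.** *Let $H\neq0$ have rows $h_1,\dots,h_m$ summing to zero. There are $\rho>0$ and nonempty sets $S_0,\dots,S_q\subseteq[m]$, with $S_0$ the largest, such that points $h_j$ from different sets are at least $2\rho$ apart and*

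$$\rho\sum_{b=1}^q\sqrt{|S_b|}\ge\frac{\|H\|_*}{32L^2},\qquad L=1+\log_2m .$$

*Proof:* Let $\Theta$ be the largest value of the left side over all such families. Taking two singletons shows that the points have diameter at most $2\Theta$.

For any $\rho>0$, partition $[m]$ as follows. Pick a remaining point. Take the least integer $i\ge0$ for which its ball of radius $2\rho(i+1)$ contains at most twice as many remaining points as its ball of radius $2\rho i$. Then $i\le\log_2m$. Remove the remaining points of the larger ball as a *cell*, and call those in the smaller ball its *core*. Repeat.

The cells have diameter at most $4\rho L$, and the cores are at least $2\rho$ apart. Number the cells $C_0,C_1,\dots$ so that $C_0$ has the largest core. Then

$$|C_b|\le2|C_0|,\qquad\sum_{b\ge1}\sqrt{|C_b|}\le\sqrt2\,\Theta/\rho .$$

Let $\rho_a=2^{-a}\Theta$ and $d=\lceil\log_2m\rceil$. For $1\le a\le d$, let $E_a$ be the projection that averages over the cells at scale $\rho_a$. Let $E_0$ average over all of $[m]$. Since $E_0H=0$,

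$$H=(I-E_d)H+\sum_{a=1}^dE_d\cdots E_a(I-E_{a-1})H .$$

The first term has nuclear norm at most $4m\rho_dL\le4L\Theta$.

The rows $z_j$ of $Z=(I-E_{a-1})H$ sum to zero and have norm at most $8\rho_aL$. Using the cells at scale $\rho_a$,

$$\|E_aZ\|_*\le\sum_{b\ge0}|C_b|^{-1/2}\Big\|\sum_{j\in C_b}z_j\Big\|\le8(1+\sqrt2)\rho_aL\sum_{b\ge1}\sqrt{|C_b|}\le28L\Theta .$$

Here the sum over $C_0$ was replaced by minus the sum over the other cells. As $d\le L$, we obtain $\|H\|_*\le32L^2\Theta$. ∎

*Proof of Theorem 4:* We use (2) only with projections inside the first $s$ coordinates. So replace $U,V$ by their first $s$ columns.

*Step 1: a dual solution.* Let $\sigma'=c_1\sqrt{s/k}/\log^2m$, with $c_1$ a small constant. By hypothesis $\sigma'>\sigma$, so (4) is infeasible at $\sigma'$. The marginals of all $(w,\phi)$ on $\mathcal R$ with $\|\phi_{tj}\|\le w_{tj}$ form a closed convex cone. Separation gives a scalar $p_y$ and a vector $h_y\in\mathbb R^m$ for every instant or PMU $y$, such that

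$$\|h_t-h_j\|\le p_t-p_j\quad\text{for }(t,j)\in\mathcal R, \tag{9}$$

$$\beta:=\frac1n\sum_tp_t-\frac1m\sum_jp_j<\frac{\sigma'}m\sum_jh_j^T\Big(e_j-\frac{\mathbf 1}m\Big)\le\frac{\sigma'}m\|H\|_*. \tag{10}$$

Here $H$ has the PMU vectors $h_j$ as rows. Translating all the $h_y$, we may assume these rows sum to zero.

Apply Lemma 2, taking $q=0$ if $H=0$. For $1\le b\le q$ define

$$\chi_b(y)=\Big(\rho-\min_{j\in S_b}\|h_y-h_j\|\Big)_+ .$$

For each $y$, at most one $\chi_b(y)$ is positive.

*Step 2: consequences of optimality.* Take symmetric matrices $K_b$ with $\|K_b\|\le1$, and let

$$\Lambda_y=p_yI+\sum_b\chi_b(y)K_b .$$

Let $P_y(\theta)$ be the spectral projection of $\Lambda_y$ onto $(\theta,\infty)$. We claim that $P_j(\theta)\preceq P_t(\theta)$ for $(t,j)\in\mathcal R$.

If $t$ and $j$ together involve at most one index $b$, then $\Lambda_t$ and $\Lambda_j$ commute. Also $\Lambda_j\preceq\Lambda_t$ by (9), so the claim holds.

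If they involve $b\ne b'$, the triangle inequality gives

$$\chi_b(t)+\chi_{b'}(j)\le\|h_t-h_j\|\le p_t-p_j .$$

So $\lambda_{\max}(\Lambda_j)\le\lambda_{\min}(\Lambda_t)$, and either $P_j(\theta)=0$ or $P_t(\theta)=I$.

Suppose $M$ is optimal. Integrate (2) over $\theta$, starting below all the spectra. This gives $\sum_j\langle\Lambda_j,B_j\rangle\le\sum_tu_t^T\Lambda_tu_t$. Define

$$W=\sum_tp_tu_tu_t^T-\sum_jp_jB_j,\qquad Z=\sum_b\Big\|\sum_j\chi_b(j)B_j-\sum_t\chi_b(t)u_tu_t^T\Big\|_* .$$

Optimizing over the $K_b$ gives $Z\le\operatorname{tr}W$. The same argument with $\Lambda_y=p_ye_ae_a^T$ gives $W_{aa}\ge0$. Therefore optimality implies

$$Z+\sum_{a=1}^s\big(|W_{aa}|-2W_{aa}\big)\le0. \tag{11}$$

*Step 3: the event (11) is unlikely.* Let $D_b$ be the $n_2\times n_2$ diagonal matrix with $\chi_b(j)$ on the channels of PMU $j$, centered to have trace zero. Each diagonal value is repeated $k\ge s$ times, so Lemma 1(b) applies. Since $\chi_b=\rho$ on $S_b$ and $\chi_b=0$ on $S_0$,

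$$\|D_b\|_F\ge\rho\sqrt{k|S_b|/2}.$$

Given $U$, the $b$th term of $Z$ is $\|V^TD_bV+Q_b\|_*$ for a fixed matrix $Q_b$. Its mean is at least $\|Q_b\|_*$ by Jensen's inequality. The triangle inequality then shows that its mean is at least $\frac12\mathbb E\|V^TD_bV\|_*$. By (5), its standard deviation is at most $C\sqrt s\,\|D_b\|_F/n_2$. Summing over $b$,

$$\mathbb E[Z\mid U]\ge z:=\frac{c\,s^{3/2}}{n_2}\sum_b\|D_b\|_F,\qquad\operatorname{Var}(Z\mid U)\le\frac{Cz^2}{s^2}.$$

Put $Z'=\min(Z,z)$. Cantelli's inequality gives $\mathbb EZ'\ge cz$. Also $\operatorname{Var}Z'\le\mathbb E(z-Z')^2\le Cz^2/s^2$. Lemma 2 and (10) give

$$z\ge\frac{c\,s^{3/2}\|H\|_*}{m\sqrt k\,\log^2m},\qquad s\beta<Cc_1z .$$

Write $W=\beta I+U^TDU-V^TD'V$ with $D,D'$ diagonal and traceless. Let $\nu=\|D\|_F/n_1+\|D'\|_F/n_2$. Independence and the rank-one case of Lemma 1(b) give

$$\mathbb E|W_{aa}|\ge\tfrac12\mathbb E|W_{aa}-\beta|\ge c\nu .$$

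Applying (5) to $U$ and to $V$ shows that the sum in (11) has variance at most $Cs\nu^2$.

Let $\Psi$ be the left side of (11) with $Z'$ in place of $Z$. For small $c_1$,

$$\mathbb E\Psi\ge cz+cs\nu-2s\beta>\frac c2(z+s\nu),\qquad\operatorname{Var}\Psi\le\frac{C(\mathbb E\Psi)^2}s .$$

Optimality forces $\Psi\le0$. By Cantelli's inequality this has probability at most $1/(1+cs)$. ∎

Under (i) or (ii), Theorems 2 and 4 settle every rank $r\le k$ outside the window

$$c\kappa-\log n<r<C\kappa\log^4m .$$

The number of received entries and the spectral gap play no separate role.

## IV. Sharp Threshold for Banded Patterns

Suppose that each channel is available during one interval and that the intervals are staggered. Take $n_1=n_2=n$ and $\Omega=\{(t,i):|t-i|\le b\}$. No grouping into PMUs is assumed. ICMC completes this pattern almost surely once $b\ge r$, by moving along the diagonal.

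Let $\mathsf B(s)$, $0\le s\le1$, be a symmetric $r\times r$ matrix of independent Brownian bridges. They are standard above the diagonal and multiplied by $\sqrt2$ on it.

**Theorem 5.** *Let $n\to\infty$ and $b/\sqrt{2nr}\to x\in(0,\infty)$.*

*(a) If $r\to\infty$ and $r/n\to0$, the probability that $M$ is recovered tends to one for $x>1$ and to zero for $x<1$.*

*(b) If $r$ is fixed, this probability tends to $\Pr(\max_s\|\mathsf B(s)\|\le x\sqrt r)$. For $r=1$ the limit is Kolmogorov's distribution, $\sum_{j\in\mathbb Z}(-1)^je^{-j^2x^2}$.*

*Proof:* Define

$$D_t=\sum_{i\le t}(u_iu_i^T-v_iv_i^T),\qquad\Delta=n\max_t\|D_t\| .$$

Write $U=X(X^TX)^{-1/2}$ and $V=Y(Y^TY)^{-1/2}$, with $X,Y$ standard Gaussian. Note that $r+\log n\ll b\ll n$. Fix $\epsilon>0$. By Gaussian singular value bounds [20], with probability tending to one, every run of $\ell\ge\epsilon b$ consecutive rows of $U$ or $V$ has Gram matrix $(\ell/n)(I+o(1))$.

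*Necessity.* For a unit vector $z$, apply (2) with $Q_i=zz^T$ for $i\le t$ and $P_i=zz^T$ for $i\le t+b$, all other projections being zero. This gives $-z^TD_tz\le(1+o(1))b/n$. Transposing gives the other sign. So optimality implies $\Delta\le(1+o(1))b$.

*Sufficiency.* Fix an integer $q\ge3$ and suppose $\Delta\le b(q-2)/(q+2)$. Split the rows and the columns into the same $N=\lceil(q+2)n/b\rceil$ consecutive groups, with sizes differing by at most one. For large $n$, all blocks $(g,h)$ with $|g-h|\le q$ lie in $\Omega$. The matrices $NA_g$ and $NB_g$ are within $\delta=o(1)$ of $I$.

Let $F_g=N\sum_{h\le g}(A_h-B_h)$. Then $F_0=F_N=0$, $\|F_g\|\le q-1$ for large $n$, and $\|F_g-F_{g-1}\|\le2\delta$. Set $S_g=F_g/q$ for $1\le g\le N-q$ and $S_g=0$ otherwise. Set

$$R_g=F_g-\sum_{g-q<h\le g}S_h .$$

Then $R_0=R_N=0$ and $\|R_g\|\le2q\delta$. Whenever both indices are in range, define

$$N\Pi_{g,g+q}=\tfrac12\big[(1-\tfrac1q)I+S_g\big],\qquad N\Pi_{g+q,g}=\tfrac12\big[(1-\tfrac1q)I-S_g\big],$$

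$$N\Pi_{g,g+1}=\tfrac1{3q}I+\tfrac12R_g,\qquad N\Pi_{g+1,g}=\tfrac1{3q}I-\tfrac12R_g .$$

Let the other off-diagonal blocks vanish, and choose $\Pi_{gg}$ so that row $g$ sums to $A_g$. The sum of row $g$ minus the sum of column $g$ is

$$(S_g-S_{g-q}+R_g-R_{g-1})/N=A_g-B_g .$$

So column $g$ sums to $B_g$. Averaging the two sums gives $N\Pi_{gg}\succeq(\frac1{3q}-\delta)I$. All blocks are positive semidefinite, and those on the three central diagonals are positive definite. The plan is therefore connected, and $M$ is recovered.

Since $q$ is arbitrary, it remains to find the limit of $\Delta/\sqrt{2nr}$.

*The size of $\Delta$.* Let $x_i,y_i$ be the rows of $X,Y$. For $\ell\ge r$, Doob's inequality gives

$$\mathbb E\max_{t\le\ell}\Big\|\sum_{i\le t}(x_ix_i^T-I)\Big\|^4\le C(\ell r)^2. \tag{12}$$

With $T=(X^TX/n)^{-1/2}=I+o_P(1)$, we have

$$n\sum_{i\le t}u_iu_i^T-tI=T\Big(\sum_{i\le t}x_ix_i^T-\frac tnX^TX\Big)T .$$

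Let $\Xi_t=\sum_{i\le t}(x_ix_i^T-y_iy_i^T)$. It follows that, uniformly in $t$,

$$nD_t=\Xi_t-\frac tn\Xi_n+o_P(\sqrt{nr}).$$

For fixed $r$, Donsker's theorem gives $\Delta/\sqrt{2n}\Rightarrow\max_s\|\mathsf B(s)\|$. This limit is the norm of a nonzero centered Gaussian element of a separable Banach space, so its law has no atoms. This proves (b).

For (a), cut $[n]$ into a fixed even number $L$ of nearly equal pieces. By Bartlett's decomposition [16], an $r\times r$ Wishart matrix with $\ell$ degrees of freedom equals $(\sqrt\ell I+E)(\sqrt\ell I+E)^T$, with $E$ lower triangular. Its entries below the diagonal are independent standard Gaussians. When $1\ll r\ll\ell$, the diagonal entries are $O_P(r/\sqrt\ell+\sqrt{\log r})=o_P(\sqrt r)$ uniformly. So the Wishart matrix is $\ell I$, plus $\sqrt\ell$ times a Gaussian Wigner matrix, plus an error $o_P(\sqrt{\ell r})$.

Apply this to each piece. At a cut point $t\approx sn$, the matrix $nD_t$ is within $o_P(\sqrt{nr})$ of a Wigner matrix with entry variance $2ns(1-s)$. Its norm is $(2\sqrt{s(1-s)}+o_P(1))\sqrt{2nr}$, which is largest at $s=1/2$. By (12), the oscillation within the pieces is $O_P(L^{-1/4}\sqrt{nr})$. Letting $L\to\infty$ gives $\Delta/\sqrt{2nr}\to1$ in probability. ∎

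The energies of $U$ and $V$ drift apart like a random walk, and the band must be wide enough to carry the difference. ICMC has no such requirement. This is one mechanism by which correlation can affect the two methods differently, as observed in [11].

## V. Examples

Let $n_1=n_2=n=mk$, and divide time into $m$ slots of $k$ instants. Suppose the received (slot, PMU) pairs form a connected $d$-regular bipartite graph with normalized Laplacian $\mathcal L$. Condition (ii) then holds whenever $k\ge C(\gamma)(r+\log n)$.

An electrical flow gives a solution of (4) on slots, which is then split equally among their instants. For a received pair $(g,j)$, take $w_{gj}=1/(dm)$. Let $\phi_{gj}$ be $\sigma w_{gj}\mathcal L^+(e_j-e_g)$, restricted to the PMU coordinates and centered. The equalities in (4) hold, so

$$\sigma\ge1\big/\max_{(g,j)}\|\mathcal L^+(e_j-e_g)\| .$$

The squares of these norms sum to $d\operatorname{tr}\mathcal L^+$. For a translation-invariant pattern each value occurs at least $m$ times, and hence

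$$\kappa\ge\frac{km}{d\operatorname{tr}\mathcal L^+}. \tag{13}$$

Now index slots and PMUs by $\mathbb Z_L^D$, with $m=L^D$ and $L\ge3$. Let slot $g$ receive PMUs $g,g+e_1,\dots,g+e_D$. The eigenvalues of $\mathcal L$ are

$$1\pm\frac{|1+\sum_ae^{\mathrm i\theta_a}|}{D+1},\qquad\theta\in\tfrac{2\pi}L\mathbb Z^D\cap(-\pi,\pi]^D .$$

For $D\le3$ they are at least $c\|\theta\|^2$. So $\operatorname{tr}\mathcal L^+/m$ is $O(m)$, $O(\log m)$ and $O(1)$ for $D=1,2,3$.

For $D=1$, the bound (13) is tight. Sum (4) over $\lfloor m/2\rfloor$ consecutive PMUs and their slots. Only two slot–PMU pairs cross the cut, so $\sigma\le C/\sqrt m$.

| PMUs per slot | Capacity | Entries that suffice, by Theorem 2 |
|---|---|---|
| 2 | $\kappa\asymp k^2/n$ | $O(n^{3/2}\sqrt{r+\log n})$ |
| 3 | $\kappa\ge ck/\log m$ | $O(n(r+\log n)\log n)$ |
| 4 | $\kappa\asymp k$ | $O(n(r+\log n))$ |

Theorem 4 shows that the first row is optimal up to logarithms among these patterns with $k\ge r$. In the last row, the number of entries is within a constant factor of the degrees of freedom when $r\ge\log n$. Yet the spectral gap of that pattern tends to zero as $m$ grows.

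This dependence on dimension parallels random optimal matching [1]. The electrical flow plays the role of the Poisson linearization in [7].

## VI. Conclusion and Discussions

For random singular vectors and outages of whole PMUs, exact nuclear norm recovery is governed by how much random imbalance the reception pattern can transport. The capacity (4) measures this and can be computed from the pattern alone. For long records or recurring reception sets, it determines the recoverable rank, up to the number of channels per PMU, within logarithmic terms.

Several cases remain open. When neither condition of Theorem 2 holds, our recovery and failure bounds are of order $\sqrt\kappa$ and $\kappa$. Theorem 4 says nothing when $\kappa$ is within a factor $\log^4m$ of $k$, and ranks above $k$ may then be recoverable. For patterns that split PMUs, apart from the band, we have only Theorem 1 and comparison with smaller or larger patterns. Finally, the results concern exact recovery of real, noiseless data. They do not estimate the error when (1) fails.
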